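# Distinguishing Markov Equivalent DAGs with Nearly Minimax Randomized Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A main reason to count and sample Markov equivalent directed acyclic graphs (DAGs) is to plan experiments that single out the causal DAG. We study the planning problem itself, without a prior. The essential graph is given, the true DAG is fixed but unknown, and each experiment is a noiseless unit-cost intervention on one vertex. For every fixed $\varepsilon>0$, we give an adaptive randomized strategy whose worst-case expected number of experiments is within a factor $1+\varepsilon$ of the optimum for the given class. On $n$ vertices it runs in $n^{O((\log\log n)^4)}$ time, and in polynomial time if the undirected cliques have bounded size. The same guarantee holds for the optimal competitive ratio against the verification number, and for budgets that vary with the DAG as a nonnegative sum over its parent sets. The best published guarantee we know of for general classes is a factor of $O(\log n)$, attained in polynomial time.

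## 1 Introduction

Observational data generally determine a causal *directed acyclic graph (DAG)* only up to *Markov equivalence*. The class is represented by its *essential graph*, and its members correspond to the *moral acyclic orientations (MAOs)* of the undirected part, which is chordal (Andersson, Madigan, and Perlman 1997). Talvitie and Koivisto (2019) counted and sampled MAOs by dynamic programming, in time linear in the number of vertices when the cliques are bounded. Wienöbst, Bannach, and Liśkiewicz (2023) later solved both problems in polynomial time.

One motivation for these algorithms is experiment design, where candidate interventions are scored on uniformly drawn members (Ghassami et al. 2018). However, the true DAG need not be a typical member. Attach a path on $\sqrt n$ vertices to the center of a star on the remaining vertices. Then $O(1)$ experiments suffice on average, yet every strategy needs $\Omega(\log n)$ for some member.

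Without a prior, the natural goal is to minimize the expected number of experiments for the worst member. This is the zero-sum game between the experimenter and nature proposed by Eberhardt (2010). Randomization matters here: on a complete graph the value is $(2n-1)/3$, whereas deterministic strategies need $n-1$ experiments.

Earlier work gives rules that are optimal for a single step (Hauser and Bühlmann 2014), bounds in terms of graph parameters (Shanmugam et al. 2015), and a constant-factor Bayesian guarantee on trees (Greenewald et al. 2019). Squires et al. (2020) compared strategies with the *verification number* $\nu(D)$, the number of experiments needed to confirm a correct guess $D$. Choo, Shiragur, and Bhattacharyya (2022) showed that $O(\nu(D)\log n)$ experiments always suffice. The logarithm is necessary on paths, but the bound leaves a logarithmic gap to what is achievable on a particular class.

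In this paper we reduce that gap to $1+\varepsilon$ for noiseless single-vertex interventions, both for the minimax value and for the competitive ratio. For fixed $\varepsilon$ the running time is $n^{O((\log\log n)^4)}$, and it is polynomial for bounded clique size.

The difficulty is that nature commits to the whole DAG before seeing our random choices. A recurrence that takes the worst case after each experiment lets nature react to those choices, and so solves a different game. Instead, we cut each DAG into pieces at places that depend on the DAG but not on the strategy. We then show that an experimenter can locate the cuts at negligible extra cost.

Section 2 defines the problem. Section 3 shows that it suffices to consider small cliques and strategies whose states have short descriptions. Section 4 gives the decomposition and a dynamic programming algorithm that bounds the game from below. Section 5 turns its tables into a strategy and proves the main result, Theorem 13. Section 6 lists what remains open.

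## 2 Preliminaries

We first state the problem and then collect the structural facts we need.

### Orientations and Queries

A MAO is an acyclic orientation in which every parent set is a clique. We delete the directed edges of the essential graph and work with the remaining chordal graph $G=(V,E)$. It has $n$ vertices and at least one edge, and it may be disconnected.

Induced subgraphs of MAOs are MAOs. In a connected chordal graph, every vertex is the source of some MAO. Such a graph also has a *clique tree*: a tree of at most $n$ *bags*, the maximal cliques, in which the bags containing any given vertex form a subtree (Blair and Peyton 1993).

For a MAO $D$, let $\mathrm{pa}(v)$ be the parents of $v$ and $\mathrm{de}(v)$ its descendants, including $v$. Each clique is linearly ordered by $D$. Thus a vertex $v$ with parents has a *last parent* $\ell(v)$, and $\mathrm{pa}(v)\subseteq \mathrm{pa}(\ell(v))\cup\{\ell(v)\}$. By induction, all ancestors of $y$ lie on the chain $y,\ell(y),\ell(\ell(y)),\dots$, and

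$$\mathrm{pa}(y)\setminus \mathrm{de}(v)\subseteq \mathrm{pa}(v)\quad\text{for all } y\in \mathrm{de}(v). \tag{1}$$

It follows that $\mathrm{de}(v)$ is the component of $G-\mathrm{pa}(v)$ containing $v$. In particular, a connected MAO has a unique source. We call $(v,\mathrm{pa}(v))$ the *family* of $v$.

An experiment, or *query*, at $v$ returns the *answer* $\mathrm{pa}(v)$. A set $J$ *identifies* $D$ if no other MAO has the same answers on $J$, and $\nu(D)$ is the minimum size of such a set. A *strategy* $\pi$ chooses queries, using earlier answers and random bits, until the queried set identifies $D$. Its expected number of queries on a fixed $D$ is $\mathrm{cost}_\pi(D)$. Let

$$R(G)=\min_\pi\max_D \mathrm{cost}_\pi(D),\qquad \rho(G)=\min_\pi\max_D \frac{\mathrm{cost}_\pi(D)}{\nu(D)} .$$

We treat both quantities through *budgets*

$$b(D)=\beta\,\nu(D)+\sum_{v} b_v(\mathrm{pa}(v)),$$

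where $\beta$ and the values $b_v(P)$ are nonnegative rationals computable in polynomial time. For example, the sum can charge for each edge that an expert has guessed wrongly (cf. Choo, Gouleakis, and Bhattacharyya 2023). A number $\alpha\ge0$ is *feasible* if some strategy has $\mathrm{cost}_\pi(D)\le\alpha+b(D)$ for all $D$.

**IDENTIFY**
*Input:* A chordal graph $G$, a budget $b$, and query access to a MAO $D$.
*Output:* $D$, found with at most $(1+\varepsilon)(\alpha+b(D))$ expected queries, where $\alpha$ is the least feasible number.

### Modules and Blocks

**Definition 1.** A *module* of $D$ is a nonempty connected set $B$ whose vertices all have the same parents outside $B$. It is *nontrivial* if $|B|\ge2$. For $J\subseteq V$, the *$J$-blocks* are the singletons in $J$ and the maximal modules disjoint from $J$.

Three facts follow directly from the definition.

(m1) The union of two intersecting modules is a module. Hence the $J$-blocks partition $V$.

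(m2) If $B$ is a module, the modules of $D[B]$ are the modules of $D$ inside $B$.

(m3) A module not containing $z$ lies inside $\mathrm{de}(z)$ or is disjoint from it, since a directed path can enter a module only from a common parent.

**Lemma 1.** *The MAOs with the same answers as $D$ on $J$ are exactly those obtained by replacing $D[B]$ with an arbitrary MAO of $G[B]$ in every $J$-block $B$. They all have the same $J$-blocks. The blocks and the arrows between them can be computed from the answers in polynomial time.*

*Proof.* Hauser and Bühlmann (2012, Prop. 16 and Thm. 18) prove this for the chain components of the interventional essential graph. They also show that this graph is a chain graph with no induced $a\to b-c$ and no undirected edge at $J$. So each chain component is a module, and each nontrivial one avoids $J$.

Conversely, let $B$ be a module avoiding $J$, with outside parents $Q$. Replacing $D[B]$ by another MAO preserves the answers on $J$. It preserves morality, because $Q$ is a clique adjacent to all of $B$. It preserves acyclicity, because no directed path leads from $B$ to $Q$. Since either end of an edge of $G[B]$ can be made the source, $B$ lies in one chain component. □

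A *guard* of a $J$-block is a vertex of $J$ whose last parent lies in the block.

**Lemma 2.** *Let $B$ be a nontrivial $J$-block, $s$ the source of $D[B]$, and $Q=\mathrm{pa}(s)$. Then*

$$B=\{y\in \mathrm{de}(s): y\text{ is adjacent to all of }Q\}\ \setminus \bigcup_{g\text{ guard of }B}\mathrm{de}(g). \tag{2}$$

*Thus $B$ and $Q$ are determined by the families of $s$ and of the guards.*

*Proof.* The block lies in the first set. It contains no descendant of a guard $g$, for otherwise (m3) would give $\ell(g)\in\mathrm{de}(g)$.

Suppose that $y\notin B$ belongs to the right-hand side. On the chain of last parents, read from $s$ to $y$, let $y'$ be the first vertex outside $B$. Then $\mathrm{pa}(y')\subseteq Q\cup B$, and $Q\subseteq\mathrm{pa}(y')$ by (1). So $B\cup\{y'\}$ is a module, and maximality forces $y'\in J$. But then $y$ descends from the guard $y'$, a contradiction. □

### Mass

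An arrow $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$, that is, if $\{u,v\}$ is a module. We then call $u$ a *tail*. As $u=\ell(v)$, the covered arrows form a forest.

The *mass* $\delta(B)$ of a vertex set is $|B|$ minus the number of maximal cliques of $G[B]$. Write $\delta=\delta(V)$. In part (d) below, the characterization is due to Choo, Shiragur, and Bhattacharyya (2022), and the bound to Porwal, Srivastava, and Sinha (2022).

**Lemma 3.** *The following hold for every MAO $D$.*

*(a) There are exactly $\delta$ tails.*

*(b) A module $B$ contains at least $\delta(B)$ tails. Thus disjoint modules have total mass at most $\delta$.*

*(c) Every clique has at most $\delta+1$ vertices. In particular, nontrivial modules have positive mass.*

*(d) A set identifies $D$ if and only if it meets every covered arrow. Hence $\nu(D)\ge\delta/2$.*

*(e) The number of tails in $\mathrm{de}(v)$ can be computed from $\mathrm{pa}(v)$.*

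*Proof.* (a) Each maximal clique equals $\mathrm{pa}(u)\cup\{u\}$ for its last vertex $u$. This set is not maximal if $u$ is a tail. Conversely, if it is not maximal, then it lies in $\mathrm{pa}(w)$ for some $w$. Take the ancestor $v$ of $w$, possibly $w$ itself, with $\ell(v)=u$. By (1), $u\to v$ is covered.

(b) Apply (a) to $D[B]$ and use (m2).

(c) Along a chain of last parents, read from the source, the indegree grows by at most one per step, and only at covered arrows.

(d) By Lemma 1, a set identifies $D$ exactly when it meets every nontrivial module. By (a) and (c), each such module contains a covered arrow. A vertex $v$ meets only covered arrows whose tail is $v$ or $\ell(v)$.

(e) In $D[\mathrm{de}(v)\cup\mathrm{pa}(v)]$, all parents of $v$ are tails, and the tails in $\mathrm{de}(v)$ are the same as in $D$. Now apply (a). □

**Lemma 4.** *Let $L>0$. Start from disjoint modules, and repeatedly replace a module $B$ of mass at least $L$ by disjoint submodules, each of mass at most $\delta(B)-L$. Then there are at most $2\delta/L$ replacements.*

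*Proof.* Give $B$ the potential $\max\{0,2\delta(B)/L-1\}$. The total is initially at most $2\delta/L$. Each replacement lowers it by at least one, whether none, one, or several of the new modules have positive potential. □

## 3 Splitting Blocks

Fix $\varepsilon\in(0,1]$ and put $\eta=1/\lceil 20/\varepsilon\rceil$. From now on, the $O$-notation hides factors depending on $\varepsilon$.

### Binary Search in a Clique

The next two procedures follow the Meek separator algorithm of Shiragur, Zhang, and Uhler (2023). We need a weighted form of it.

Let $Z$ be a clique. Consider a property of vertices $z\in Z$ that can be evaluated from $\mathrm{pa}(z)$ and holds on an initial segment of $Z$, ordered by $D$. Its *brackets* are the last vertex $z^-$ that has the property and the first vertex $z^+$ that does not. The *slab* is $\mathrm{de}(z^-)\setminus\mathrm{de}(z^+)$. If $z^-$ is missing, we read $\mathrm{de}(z^-)$ as the whole vertex set. If $z^+$ is missing, we read $\mathrm{de}(z^+)$ as empty. The slab contains no vertex of $Z$ except $z^-$.

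**Algorithm *Bracket*:** $Z\mapsto(z^-,z^+)$

**B1** While the property is undecided for some vertices of $Z$, query one of them uniformly at random. If it has the property, so do its predecessors in $Z$. Otherwise, neither do its successors.

**B2** Output the brackets.

The $j$th vertex on either side of the boundary is queried with probability $1/j$. So the brackets themselves are queried, and the expected number of queries is at most $2+2\ln|Z|$.

Now let $B$ be a block, and let a nonempty multiset of nonempty cliques of $G[B]$, called *items*, be given.

**Algorithm *Split*:** $(B,\text{items})\mapsto(z^-,z^+)$

**S1** Assign each item to a bag containing it in a clique tree of $G[B]$. Choose a bag $X$ such that each branch at $X$ receives at most half of the items.

**S2** Working in $D[B]$, run *Bracket* on $X$ with the property that $\mathrm{de}(z)$ meets more than half of the items.

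**Lemma 5.** *Each component of $G[B]-X$ meets at most half of the items. Each nontrivial $\{z^-,z^+\}$-block of $D[B]$ contains the last vertex of at most half of the items.*

*Proof.* The bags meeting a component lie in a single branch, which gives the first claim.

An item meets $\mathrm{de}(z)$ exactly when its last vertex lies there. So the second claim holds for blocks outside $\mathrm{de}(z^-)$ and for blocks inside $\mathrm{de}(z^+)$. By (m3), any other nontrivial block lies in the slab. It therefore avoids $X$, and the first claim applies. □

### Reducing the Mass

Every strategy makes at least $\delta/2$ queries, so we can afford $\eta\delta$ queries for preprocessing.

**Lemma 6.** *Let $k$ be the size of the largest clique of $G$. There are polynomial-time procedures that, on every $D$, make at most $\eta\delta$ expected queries and return a set $J_0$ of at most $\eta\delta$ queried vertices such that all $J_0$-blocks have mass at most $K$, where*

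*(a) $K=O(\log n\log\log n)$ for the first procedure, and*

*(b) $K=8k/\eta$ for the second.*

*Proof.* (a) Let $K$ be the least positive integer with $(2+2\ln(K+1))\log_2 n\le\eta K$. Start with $J_0=\emptyset$. While some $J_0$-block $B$ has mass above $K$, run *Split* with the vertices of $B$ as items, and add only the brackets to $J_0$.

By Lemma 3(c), both the expected cost of this call and the number of added vertices are at most
$$2+2\ln(\delta(B)+1)\le\eta\,\delta(B)/\log_2 n .$$
Block sizes halve, so the recursion has at most $\log_2 n$ levels. The blocks on each level are disjoint, and Lemma 3(b) gives the bound.

(b) While some block $B$ has mass above $K$, take any MAO $D_0$ of $G[B]$. Apply step S1 with the tails of $D_0$ as items. Query all of $X$ and add it to $J_0$.

A new nontrivial block lies in a component $Y$ of $G[B]-X$. It is a module of $D[Y\cup X]$, so its mass is at most $\delta(Y\cup X)$. We evaluate this by counting the tails of $D_0[Y\cup X]$. At most $2k$ of them lie in $X$ or have a covered arrow into $X$. The others are tails of $D_0$ in $Y$. Hence the new mass is at most $\delta(B)/2+2k\le\delta(B)-K/4$. By Lemma 4, there are at most $8k\delta/K=\eta\delta$ queries. □

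### Simple Strategies

A strategy is *$t$-simple* if, at every moment of every run, each nontrivial block of the queried set has at most $t$ guards. This is an analogue of the $k$-cut search trees of Berendsohn and Kozma (2022), and the next proof adapts their idea of inserting an occasional centroid query.

**Lemma 7.** *Suppose all cliques have at most $k$ vertices. Put $\gamma=2+2\ln k$ and $t=5+2\lceil\gamma/\eta\rceil$. For every strategy $\pi$ there is a $t$-simple strategy $\pi'$ with $\mathrm{cost}_{\pi'}(D)\le(1+\eta)\,\mathrm{cost}_\pi(D)$ for all $D$.*

*Proof.* Write $t=2u+1$. Run $\pi$. Whenever a nontrivial block $B$ has $2u$ guards, pause and run *Split* on it, with an item $\mathrm{pa}(g)\cap B$ for each guard $g$. The last vertex of this item is $\ell(g)$. The guards are known to the strategy: they are the queried vertices that have a parent in $B$ and whose other parents lie in $B$ or are outside parents of $B$.

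A nontrivial block has at most one guard in any clique. Indeed, if $g\to g'$ were two guards, then $g\to\ell(g')$. So $g$ would be a parent of the whole block, including $\ell(g)$, which is impossible.

All queries of *Split* lie in one clique. Hence the nontrivial blocks inside $B$ have at most $2u+1$ guards during the call. By Lemma 5, they have at most $u+1$ afterwards. The blocks outside $B$ gain at most one guard in total, since only the source of $D[B]$ can have its last parent outside $B$. A query of $\pi$ also creates at most one guard. So after each query of $\pi$ or call of *Split*, at most one nontrivial block has $2u$ guards, and none has more. The strategy is therefore $t$-simple.

Give a nontrivial block with $r$ guards the potential $\max\{0,r-u-1\}$. A query of $\pi$ raises the total by at most one. A call of *Split* lowers it by at least $u-2\ge\gamma/\eta$ and costs at most $\gamma$ in expectation. The bound follows. □

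Strategies can be restricted to modules. Fix a module $B$ and the orientation of all edges not inside $B$. A strategy for $G$ then induces one for $G[B]$, which answers the queries outside $B$ by itself. If the former is $t$-simple, so is the latter: each of its nontrivial blocks lies in a block of the original run, and its guards are guards of that block.

## 4 Dynamic Programming

In this section, $G$ is connected and its cliques have at most $k$ vertices. We take $\gamma$ and $t$ from Lemma 7, and let $M\ge2$ be an integer parameter. There are fewer than $N:=n4^k$ possible families.

### A Fixed Hierarchy

We use a centroid decomposition in which each part has at most two boundary edges (cf. Bose et al. 2020).

**Lemma 8.** *One can construct in polynomial time a rooted tree $\mathcal T$ on $V$ with the following properties, where $Y_y$ denotes the vertex set of the subtree at $y$.*

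*(i) Every edge of $G$ joins a vertex to one of its ancestors in $\mathcal T$.*

*(ii) Every path from the root has at most $d:=2k(1+\log_2 n)$ vertices.*

*(iii) For each $y$, the neighbors of $Y_y$ outside $Y_y$ are covered by three cliques disjoint from $Y_y$.*

*Proof.* Process a clique tree recursively. A *region* is a subtree with at most two edges leaving it; the first region is the whole tree. If at most one edge leaves the region, choose its centroid. Otherwise, choose the bag nearest to the centroid on the path, within the region, between the two leaving edges.

Removing the chosen bag leaves regions. A new region with more than half of the bags must contain the centroid, and then only one edge leaves it. So region sizes halve every two levels.

List the not yet placed vertices of the chosen bag as a path, and hang it below the vertices placed by the enclosing regions. All vertices of a bag end up on one path from the root, which gives (i). Each level contributes at most $k$ vertices to such a path, which gives (ii).

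If $y$ is placed in a region, then all bags meeting $Y_y$ lie in that region. A neighbor of $Y_y$ outside $Y_y$ thus belongs to the chosen bag or to one of the at most two bags adjacent to the region. This gives (iii). □

We call the cliques in (iii) the *boundary cliques* of $y$.

**Lemma 9.** *Let $B$ be a module, and let $H$ be maximal among the modules inside $B\cap Y_y$. In $D[B]$, take the brackets of each boundary clique of $y$, restricted to $B$, for the property $H\subseteq\mathrm{de}(z)$. Then $H$ is a block of this set of at most six vertices.*

*Proof.* By (m3), the block containing $H$ lies in all three slabs. It avoids the brackets, so it avoids the boundary cliques. Being connected, it lies inside $Y_y$, and hence it equals $H$. □

A *subproblem* is a pair $(B,Q)$ such that, for some MAO and some $y$, the set $B$ is nontrivial, is maximal among the modules inside $Y_y$, and has outside parents $Q$. By Lemmas 9 and 2, there are at most $N^7$ subproblems. One of them is $(V,\emptyset)$.

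### Sketches

Fix a subproblem $(B,Q)$, and let $D$ now denote a MAO of $G[B]$. The subproblem is *large* if $\delta(B)>2M$, and *small* otherwise.

In a large subproblem, call a module *heavy* if its mass exceeds $\delta(B)-M$. A heavy module contains more than half of the tails, so any two heavy modules intersect. Hence the vertices $y$ for which $Y_y$ contains a heavy module form a path from the root of $\mathcal T$. By (m1), each such $Y_y$ contains a unique maximal heavy module $H_y$.

**Definition 2.** In a large subproblem:

- The *pivot* $x$ is the last vertex of this path, and the *core* is $H=H_x$.
- The *key* consists of $x$ and the brackets given by Lemma 9 for $H$ and $Y_x$.
- The *open blocks* are the nontrivial $\{x\}$-blocks of $D[H]$.

In a small subproblem, the core and the key are empty, and there are no open blocks. In both cases, the *sketch* of $D$ is the set of MAOs obtained from $D$ by reorienting its open blocks.

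The pivot belongs to the core, since otherwise the connected set $H$ would lie in the subtree of a child of $x$.

**Lemma 10.** *All members of a sketch have the same pivot, core, key, and open blocks. Each open block, with its outside parents in the whole graph, is a subproblem of mass at most $\delta(B)-M$. The sketches can be listed in $N^{O(M)}$ time.*

*Proof.* Members of a sketch have the same answers on $B\setminus Y_x$ and on $x$. By Lemma 1, they have the same maximal modules inside $Y_x$ and inside $Y_x\setminus\{x\}$. This gives the first claim.

An open block lies in the subtree of a child of $x$, so it is not heavy. Let $B$ be maximal inside $Y_{y_0}$. Since $B$ is heavy, $Y_x\subseteq Y_{y_0}$. By (m1), $H$ is maximal inside $Y_x$ among all modules of the whole MAO. By (m1) again, each open block is maximal inside the subtree of its child of $x$. This gives the second claim.

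Let $J$ consist of the key and the tails outside the core, so that $|J|\le 2M+7$. A nontrivial module contains a tail, and so the nontrivial $J$-blocks are exactly the open blocks. By Lemma 1, the sketch is the set of all MAOs with the given answers on $J$. To list the sketches, try every set of at most $2M+7$ families, find a consistent MAO if one exists (Dor and Tarsi 1992), and compute its sketch. □

Thus every MAO decomposes recursively into sketches, in a way that does not depend on any strategy.

The budget nearly decomposes too. For a sketch $h$, let $\nu(h)$ be the minimum number of vertices meeting all covered arrows disjoint from the core. Put

$$b(h)=\beta\,\nu(h)+\sum_v b_v(Q\cup\mathrm{pa}(v)),$$

where $v$ runs through the vertices of $B$ outside the open blocks. Let $\hat b(D)$ be the sum of $b(h)$ over all sketches in the recursive decomposition of $D$.

A covered arrow that avoids the key is either disjoint from the core or inside an open block. So, by Lemma 3(d),

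$$0\le \nu(D)-\nu(h)-\sum_{B'\text{ open}}\nu(D[B'])\le 7, \tag{3}$$

and the difference is zero in a small subproblem.

### The Sketch Game

Let $\mathcal H$ be the set of sketches of $(B,Q)$. In the *sketch game*, a player must determine an unknown $h\in\mathcal H$ by asking about vertices $v\in B$.

- If $v$ is outside the core of $h$, the reply is $\mathrm{pa}(v)$ and the cost is one.
- If $v$ is in the core, the question is a *hit*. It is free, and the reply consists of the pivot, the core, and the families of the key.

We restrict the player to a small collection of knowledge states. Call a set *short* if it is given by formula (2) in $G[B]$ with at most $t+6$ sets removed.

Let $\mathcal L$ be a list of at most $2M$ disjoint short sets, one of which contains the core of $h$. Define $S(h,\mathcal L)$ as the set of sketches whose core lies in a member of $\mathcal L$ and which agree with $h$ on all edges not inside a member of $\mathcal L$. Let $S'(h,\mathcal L)$ consist of those that also have the same hit reply as $h$. The *states* are all these sets and all singletons of $\mathcal H$. There are $N^{O(tM)}$ states, and $\mathcal H$ itself is one.

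A *move* $(S,v)$ is a state $S$ together with a vertex whose replies divide $S$ into two or more states, called its *parts*. A *plan* is a decision tree of moves that starts from $\mathcal H$ and ends in singletons.

Random plans can be optimized by a linear program, in the manner of Koller, Megiddo, and von Stengel (1994).

**Function *Value*$(B,Q)$**

**V1** If $F(B,Q)$ is stored, return it. Otherwise list the sketches, states, and moves.

**V2** For each sketch $h$, let $o(h)\leftarrow\sum \textit{Value}(B',Q')-(1+\eta)\,b(h)$, where the sum is over the subproblems given by its open blocks.

**V3** Minimize $w$, with a variable $f(S,v)\ge0$ for each move, subject to
$$\sum_v f(S,v)=[S=\mathcal H]+\sum_{(S',v')\text{ with part }S}f(S',v')$$
for every non-singleton state $S$, and
$$o(h)+\sum_{(S,v):\ h\in S,\ v\notin\text{core of }h}f(S,v)\le w$$
for every sketch $h$.

**V4** Store $f$. Round $w$ down to a multiple of $\eta$, store it as $F(B,Q)$, and return it.

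The rounding keeps the numbers short. The total time is $N^{O(tM)}$, times a polynomial in the bit length of the budget values.

A state occurs at most once in a plan, so the indicator of its moves satisfies the equalities in V3. Conversely, given $f$, draw independently for each state of positive flow one move, with probability proportional to $f(S,v)$. We call the result the *stored random plan*. Every move with part $S$ starts from a superset of $S$. By downward induction on $|S|$, the play on any $h\in S$ therefore uses $(S,v)$ with probability $f(S,v)$. So the sum in the last constraint of V3 is the expected cost on $h$.

**Proposition 11.** *For every subproblem $(B,Q)$, the program V3 is feasible. Moreover, there is a distribution on the MAOs of $G[B]$ under which every $t$-simple strategy $\pi$ for $G[B]$ satisfies*

$$\mathbb E\big[\mathrm{cost}_\pi(D)-(1+\eta)\,\hat b(D)\big]\ \ge\ F(B,Q).$$

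*Proof.* We use induction on $|B|$. The main step is to turn a $t$-simple strategy into a plan.

Fix the random bits of $\pi$. For every subproblem that can occur as an open block, also fix a MAO of it. These choices complete each sketch $h$ to a MAO $D_h$. The player runs $\pi$ on $D_h$ and passes its queries to the sketch game. A hit reveals the open blocks and their outside parents, so the player can then work out every answer inside the core. Since $\pi$ identifies $D_h$, the player determines $h$. The cost is the number of queries of $\pi$ outside the core.

We check that the set of sketches consistent with the replies is always a state. Let $J$ be the set queried so far, and let $H$ be the core of $h$.

*Before the first hit.* Let $\mathcal L$ list the nontrivial $J$-blocks. They are short, since $\pi$ is $t$-simple. There are at most $2M$ of them: either $\delta(B)\le 2M$, or one of them contains $H$ and the others have total mass below $M$. A sketch is consistent exactly when its core avoids $J$ and it has the observed answers on $J$. By Lemma 1, these sketches form $S(h,\mathcal L)$.

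*After the first hit.* Let $J'$ consist of $J\setminus H$ and the brackets in the key, and let $\mathcal L$ list the nontrivial $J'$-blocks. By Lemma 9, one of them is $H$, and $H$ is short. Any other avoids $J$ and so lies in a $J$-block. Its guards are guards of that block or brackets, so it is short too. Again $|\mathcal L|\le2M$. A sketch is consistent exactly when it has the observed hit reply and the observed answers on $J'$. These sketches form $S'(h,\mathcal L)$.

Deleting the uninformative questions now leaves a plan. As $t$-simple strategies exist by Lemma 7, the program is feasible.

By linear programming duality, there is a distribution $p$ on $\mathcal H$ under which the mean of $o(h)$ plus the cost is at least $F(B,Q)$, for every plan. Draw $h$ from $p$, and orient its open blocks independently according to the inductively given distributions. We may realize this by drawing all the MAOs fixed above independently of $h$. It follows that

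$$\mathbb E\big[\#\{\text{queries outside the core}\}+o(h)\big]\ge F(B,Q).$$

Next condition on $h$ and on the orientations of all open blocks but one, $B'$. Then $\pi$ restricts to a $t$-simple strategy for $G[B']$. By induction,

$$\mathbb E\big[\#\{\text{queries in }B'\}-(1+\eta)\,\hat b(D[B'])\big]\ge F(B',Q').$$

Sum this over the open blocks, average over $h$, and add the previous inequality. The terms $F(B',Q')$ cancel, and no query is counted twice. This proves the claim. □

## 5 From Plans to Experiments

A real experiment does not announce a hit. We next show that hits can be detected cheaply in batches. The reason is that the pivot lies above the whole core in $\mathcal T$.

Let $T$ be the least positive integer such that

$$(3\gamma+1)\big(1+\log_2(Td)\big)\le\eta T. \tag{4}$$

Consider a large subproblem. All queries and blocks below refer to $D[B]$.

**Function *Test*$(y)$**

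**T1** Run *Bracket* on each boundary clique of $y$, restricted to $B$, with the property that $\mathrm{de}(z)$ contains more than half of the tails.

**T2** If no heavy block of the brackets lies inside $Y_y$, report that the pivot is outside $Y_y$.

**T3** Otherwise query $y$, if $y\in B$, and add it to the brackets. If a heavy block still lies inside $Y_y$, report the child of $y$ whose subtree contains it. If not, report that $y$ is the pivot.

The property in T1 can be evaluated by Lemma 3(e). Suppose the pivot is in $Y_y$. Then, by (m3), the property is equivalent to $H_y\subseteq\mathrm{de}(z)$, and Lemma 9 shows that $H_y$ is a block of the brackets. If the pivot is not in $Y_y$, then $Y_y$ contains no heavy module. So T2 is correct.

A heavy module below a child of $y$ lies in $H_y\setminus\{y\}$, and hence in a heavy block examined in T3. So T3 is correct. If $y$ is the pivot, the test has found the entire hit reply. Its expected cost is at most $3\gamma+1$.

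**Function *Check*$(A)$, for a set $A$ of at most $T$ vertices**

**C1** Let the candidates be the vertices of $A$ and their ancestors in $\mathcal T$.

**C2** While candidates remain, test a centroid $y$ of the candidate tree. If $y$ is the pivot, return the hit reply. Otherwise keep only the candidates on the reported side of $y$.

**C3** Report failure.

There are at most $Td$ candidates, so by (4) a check costs at most $\eta T$ in expectation. If $A$ meets the core, then the pivot is a candidate and the check succeeds.

**Lemma 12.** *Suppose that a plan has cost $L$ on the true sketch $h$. Then $h$ can be found with at most $(1+\eta)L+2T$ expected queries in a large subproblem, and with $L$ queries in a small one.*

*Proof.* A small subproblem has no hits, so we simply follow the plan.

In a large subproblem, follow the plan in rounds, making real queries and assuming that none is a hit. A round ends after $T$ queries, or earlier if the plan terminates or an answer contradicts every sketch in the current state. Then run *Check* on the vertices of the round.

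If the check fails, the round contained no hit, so it was a correct part of the play on $h$. If the check succeeds, we know the hit reply and hence the core. We then replay the plan correctly from the start, reusing old answers and making no more checks.

At most $T$ queries of the plan are wasted. Every round but the last consists of $T$ paid moves of the correct play, so there are at most $L/T+1$ checks. The expected total is at most $L+T+(L/T+1)\eta T\le(1+\eta)L+2T$. □

We return to a general chordal graph $G$ and assemble the strategy. Let $k_0$ be the size of its largest clique.

**Algorithm *Identify*:** $(G,b)\mapsto D$

**I1** Obtain $J_0$ from Lemma 6, and set the parameters in one of two ways.

- *General setting:* use part (a), with $k=K+1$ and $M=\lceil 2T/\eta\rceil$.
- *Small-clique setting:* use part (b), with $k=k_0$ and $M=K$.

**I2** Let $B_1,\dots,B_m$ be the nontrivial $J_0$-blocks. Apply Section 4 to each $G[B_i]$, absorbing the known outside parents into the functions $b_v$. Compute $F_i\leftarrow \textit{Value}(B_i,\emptyset)$.

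**I3** For each $B_i$, draw the stored random plan and find the sketch by Lemma 12. Recurse in the same way on the open blocks.

In both settings, the cliques inside each $B_i$ have at most $k$ vertices. In the small-clique setting, all subproblems are small.

**Theorem 13.** *Fix $\varepsilon\in(0,1]$. Consider noiseless unit-cost queries to single vertices of an unknown MAO, fixed in advance, of a given $n$-vertex chordal graph $G$ with largest clique size $k_0$. There are randomized strategies that always identify the MAO and have, for every $D$, expected cost at most*

*(i) $(1+\varepsilon)(\alpha+b(D))$, for a given budget $b$ and every feasible $\alpha$;*

*(ii) $(1+\varepsilon)R(G)$;*

*(iii) $(1+\varepsilon)\rho(G)\,\nu(D)$,*

*respectively. Each can be implemented in $n^{O((\log\log n)^4)}$ time, and also in $(n4^{k_0})^{O(k_0\log k_0)}$ time, up to a polynomial in the bit length of the budget.*

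We assume here that uniform random integers can be drawn, so that rational probabilities can be sampled exactly.

*Proof.* Step I3 determines all sketches in the decomposition, and hence $D$. We first prove (i). Condition on any outcome of I1, and consider the MAOs consistent with the answers on $J_0$.

*Decomposing the budget.* Let $b_0$ be the sum of $b_v(\mathrm{pa}(v))$ over the trivial $J_0$-blocks; it is the same for all these MAOs. Put

$$\hat b(D)=b_0+\sum_i\hat b(D[B_i]),\qquad F^*=\sum_iF_i-(1+\eta)\,b_0 .$$

By Lemmas 10 and 4, the decomposition of $D$ has at most $2\delta/M$ large subproblems. The small ones are disjoint, so there are at most $2\delta$ subproblems in all.

A covered arrow either meets $J_0$ or lies inside some $B_i$. Also, $|J_0|\le\eta\delta$, and $M\ge14/\eta$ whenever large subproblems can occur. So (3) gives

$$\hat b(D)\le b(D)\le\hat b(D)+2\eta\beta\delta. \tag{5}$$

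*Bounding $F^*$.* Let $\pi$ witness that $\alpha$ is feasible. Restrict it to the disjoint union of the graphs $G[B_i]$ and apply Lemma 7. By (5), we obtain a $t$-simple strategy $\pi'$ with

$$\mathrm{cost}_{\pi'}(D)-(1+\eta)\,\hat b(D)\le(1+\eta)(\alpha+2\eta\beta\delta)\quad\text{for all }D .$$

Orient the blocks $B_i$ independently according to Proposition 11. Given the other blocks, $\pi'$ restricts to a $t$-simple strategy on $B_i$. So the mean of the left-hand side is at least $F^*$, and

$$F^*\le(1+\eta)(\alpha+2\eta\beta\delta). \tag{6}$$

*Bounding the cost.* For the true $D$, let $C$ be the total expected cost of the stored random plans on the sketches in its decomposition. Sum the last constraint of V3 over these sketches. The stored values telescope, and each rounding loses less than $\eta$. Hence

$$C\le F^*+(1+\eta)\,\hat b(D)+2\eta\delta .$$

By Lemma 12, step I3 makes at most
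$$(1+\eta)C+2T\cdot 2\delta/M\le(1+\eta)C+2\eta\delta$$
expected queries. In the small-clique setting it makes just $C$. Step I1 adds at most $\eta\delta$.

Write $U=\alpha+b(D)$. Lemma 3(d) gives $\delta\le2\nu(D)\le2U$ and $\beta\delta\le2U$. By (5) and (6), the expected total is at most

$$\big[(1+\eta)^2(1+4\eta)+4\eta(1+\eta)+6\eta\big]U\le(1+17\eta)U,$$

since $\eta\le1/20$. This proves (i). For (ii), take $b=0$; the algorithm never uses $\alpha$.

*The competitive ratio.* Take all $b_v=0$ and $\alpha=0$, and note that $1\le\rho(G)\le n$. After I1, run I2 for every multiple $\beta$ of $\eta$ in $[1,n]$, and select the least one that satisfies (6). Every $\beta\ge\rho(G)$ does, so the selected value is at most $(1+\eta)\rho(G)$.

The cost bound above used feasibility only through (6) and $\delta\le2U$, and the latter holds because $\beta\ge1$. So the expected cost is at most $(1+17\eta)(1+\eta)\rho(G)\nu(D)$. This proves (iii).

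*Running time.* Step I2 dominates, with $N^{O(tM)}$ time. In the general setting, $k=O(\log n\log\log n)$. Therefore $N=n^{O(\log\log n)}$ and $t=O(\log\log n)$, and (4) gives $M=O((\log\log n)^2)$. In the small-clique setting, $N\le n4^{k_0}$, $t=O(\log k_0)$, and $M=O(k_0)$. □

**Remark 1 (Sampling hard instances).** The distribution in Proposition 11 has a sum–product form: draw a sketch, and recurse independently into its open blocks. It can be sampled from the dual solutions of V3, just as uniform MAOs are sampled from the tables of a counting algorithm. It certifies that the strategy is nearly optimal on the class that remains after step I1.

## 6 Concluding Remarks

We have shown that the randomized minimax number of single-vertex experiments can be approached within any fixed factor above one, on every Markov equivalence class, in almost polynomial time. The same holds for the optimal competitive ratio and for decomposable budgets. The underlying structural fact is that nature loses little by choosing the DAG piece by piece, as long as the pieces do not depend on the experimenter's random choices.

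The result falls short of a polynomial-time approximation scheme for unbounded cliques. The main obstacle is the cost of *Check*, which forces $M$ to grow with $n$. Can the pivot be found at constant amortized cost? The exponents hidden in our bounds are also large, so the contribution is theoretical, and we have not implemented the algorithm.

Our analysis relies on unit costs, since it charges all overhead to the bound $\nu(D)\ge\delta/2$. We do not know whether a similar scheme exists for arbitrary vertex costs, for interventions on several vertices at once, or for noisy answers.

## References

Andersson, S. A.; Madigan, D.; and Perlman, M. D. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *The Annals of Statistics* 25(2):505–541.

Berendsohn, B. A., and Kozma, L. 2022. Splay trees on trees. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

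Blair, J. R. S., and Peyton, B. 1993. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1–29. Springer.

Bose, P.; Cardinal, J.; Iacono, J.; Koumoutsos, G.; and Langerman, S. 2020. Competitive online search trees on trees. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

Choo, D.; Gouleakis, T.; and Bhattacharyya, A. 2023. Active causal structure learning with advice. In *Proceedings of the 40th International Conference on Machine Learning*.

Choo, D.; Shiragur, K.; and Bhattacharyya, A. 2022. Verification and search algorithms for causal DAGs. In *Advances in Neural Information Processing Systems 35*.

Dor, D., and Tarsi, M. 1992. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA.

Eberhardt, F. 2010. Causal discovery as a game. In *JMLR Workshop and Conference Proceedings* 6:87–96.

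Ghassami, A.; Salehkaleybar, S.; Kiyavash, N.; and Bareinboim, E. 2018. Budgeted experiment design for causal structure learning. In *Proceedings of the 35th International Conference on Machine Learning*, 1724–1733.

Greenewald, K.; Katz, D.; Shanmugam, K.; Magliacane, S.; Kocaoglu, M.; Boix-Adserà, E.; and Bresler, G. 2019. Sample efficient active learning of causal trees. In *Advances in Neural Information Processing Systems 32*.

Hauser, A., and Bühlmann, P. 2012. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research* 13:2409–2464.

Hauser, A., and Bühlmann, P. 2014. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning* 55(4):926–939.

Koller, D.; Megiddo, N.; and von Stengel, B. 1994. Fast algorithms for finding randomized strategies in game trees. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, 750–759.

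Porwal, V.; Srivastava, P.; and Sinha, G. 2022. Almost optimal universal lower bound for learning causal DAGs with atomic interventions. In *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*.

Shanmugam, K.; Kocaoglu, M.; Dimakis, A. G.; and Vishwanath, S. 2015. Learning causal graphs with small interventions. In *Advances in Neural Information Processing Systems 28*.

Shiragur, K.; Zhang, J.; and Uhler, C. 2023. Meek separators and their applications in targeted causal discovery. In *Advances in Neural Information Processing Systems 36*.

Squires, C.; Magliacane, S.; Greenewald, K.; Katz, D.; Kocaoglu, M.; and Shanmugam, K. 2020. Active structure learning of causal DAGs via directed clique trees. In *Advances in Neural Information Processing Systems 33*.

Talvitie, T., and Koivisto, M. 2019. Counting and sampling Markov equivalent directed acyclic graphs. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*.

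Wienöbst, M.; Bannach, M.; and Liśkiewicz, M. 2023. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *Journal of Machine Learning Research* 24.
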